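\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\newcommand{\mat}[1]{\mathbb{#1}}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand\vc{\mathfrak{v}}
\newcommand\ec{\mathfrak{e}}
\newcommand\fc{\mathfrak{f}}
\newcommand\cc{\mathfrak{c}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\begin{frontmatter}

\title{Termination of tree-cotree techniques: a short proof of the collapsibility criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pitassi, Ghiloni and Specogna proved that three properties of a triangulated $3$-ball in $\R^3$ are equivalent: it is collapsible; the tree-cotree method for inverting the discrete curl terminates for some spanning tree; and its edges and faces admit a complete acyclic matching.
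We give a short proof of this theorem.
The sum of the free faces of a subcomplex is a cycle modulo $2$, while the faces of an acyclic matching carry no nonzero cycle.
Hence the volumes can be collapsed greedily without ever removing a matched face.
The proof needs no dual graph, no cut-edge argument and no collapsing theorem from discrete Morse theory.
It applies to every finite contractible regular cell complex of dimension at most $3$ in which each face lies in at most two volumes, and so to polyhedral meshes of a ball.
\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper concerns the problem of finding a discrete vector potential on a mesh $\mc K$ of a domain $\Omega\subset\R^3$ homeomorphic to a closed ball.
Let $\mat C$ and $\mat D$ be the face-edge and volume-face incidence matrices of $\mc K$.
Given values $\bm i$ on the faces with $\mat D\bm i=\bm 0$, one looks for values $\bm h$ on the edges with
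\begin{equation}
\mat C\bm h=\bm i.
\label{curl}
\end{equation}

Tree-cotree techniques \cite{Webb,LeMenach} set $\bm h$ to zero on a spanning tree and then solve, one at a time, equations of \eqref{curl} that have a single unknown left.
D{\l}otko and Specogna \cite{DS} analysed this procedure, called the \emph{Spanning Tree Technique} (STT), and showed that it can stall.
Pitassi, Ghiloni and Specogna \cite[Theorems 6--8]{PGS} identified the obstruction.
For a triangulation $\mc K$ of $\Omega$, STT terminates for some spanning tree if and only if $\mc K$ has a complete acyclic matching of $1$-chains, and this happens if and only if $\mc K$ is collapsible.
Since non-collapsible $3$-balls exist \cite{BL}, there are meshes on which every tree fails.

The proof in \cite{PGS} extracts two spanning trees from a complete acyclic matching.
Firstly, the unmatched faces are shown to form a spanning tree of the dual graph, augmented by a vertex at infinity.
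Connectivity is proved by following cut edges until they close a forbidden cycle.
This tree is converted into a matching of faces and volumes, and the collapse is obtained from two applications of \cite[Theorem 11.13]{Kozlov}.
Secondly, another cut-edge argument shows that the unmatched edges form a spanning tree of the mesh, on which STT is then shown to terminate.

The closest related results follow the same lines.
The cut-edge argument appears in Joswig and Pfetsch \cite[Lemma 4.2]{JP}, and Burton, Lewiner, Paix\~ao and Spreer \cite[Lemma 1]{BLPS} record its extension to closed $3$-manifolds.
Benedetti and Ziegler \cite[Section 2.1]{BZ} describe collapses of top-dimensional cells by dual spanning trees.
For flag complexes of dimension two, where there are no volumes to remove, the propagation rule of STT is known as weak $K_3$-saturation.
Tancer and Tyomkyn \cite{TT} and Chen and Xie \cite[Lemma 4.10]{CX} relate it to collapsibility after deletion of faces.

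The aim of this paper is a proof in which both tree constructions disappear.
The first is replaced by one application of $\partial\partial=0$ (Lemma~\ref{free}), which directly supplies the next elementary collapse.
The second becomes unnecessary once the three implications are arranged in a cycle, because a collapse already contains a spanning tree.
The only tools are the homology of a contractible complex and the invariance of homotopy type under collapses.

The simplification lies in this lemma and this arrangement, and the remaining ideas are known.
The passage from a run of STT to a matching is the one in \cite{PGS}.
The independence of the boundaries of matched faces underlies \cite[Lemma 1]{PGS}.
Reading a collapse backwards is the device used in \cite{CX}, and the spanning tree of a collapse is standard; see, for instance, \cite[Theorem 6.4]{BM}.

Section~\ref{notation} fixes the setting, Section~\ref{morse} recalls collapses and matchings, and Section~\ref{main} contains the proof.

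\section{Notation}
\label{notation}

Throughout, $\mc K$ is a finite regular cell complex of dimension at most $3$.
Its cells of dimension $0,1,2,3$ are called vertices, edges, faces and volumes, and their numbers are $\vc,\ec,\fc,\cc$.
We write $\sigma\prec\tau$ if $\sigma\subset\tau$ and $\dim\tau=\dim\sigma+1$.
We assume that
\begin{itemize}
\item[(H1)] $\mc K$ is contractible;
\item[(H2)] each face of $\mc K$ lies in at most two volumes.
\end{itemize}
Every simplicial or polyhedral mesh of $\Omega$ satisfies both conditions.

We use the boundary operators $\partial_k$ with coefficients in $\R$ or in $\Z_2$.
The coefficient of $\sigma$ in the boundary of $\tau$ is $\pm1$ if $\sigma\prec\tau$ and $0$ otherwise, and $\partial_{k-1}\partial_k=0$; see \cite[Chapter IX]{Massey}.
The matrices $\mat C$ and $\mat D$ are the transposes of $\partial_2$ and $\partial_3$ over $\R$.

By (H1), $\mc K$ has the homology of a point over either field.
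Thus $\partial_3$ is injective, $\ker\partial_2=\operatorname{im}\partial_3$ has dimension $\cc$, and $\operatorname{im}\partial_2=\ker\partial_1$ has dimension $\ec-(\vc-1)$.
In particular,
\begin{equation}
\rank\mat C=\fc-\cc=\ec-(\vc-1).
\label{rank}
\end{equation}

\section{Discrete Morse theory}
\label{morse}

We need only the vocabulary of this theory \cite{Whitehead,Forman,Kozlov}.

\subsection{Collapses}

A pair $(\sigma,\tau)$ of cells of a subcomplex $\mc L$, with $\sigma\prec\tau$, is \emph{free} in $\mc L$ if no cell of $\mc L$ other than $\tau$ properly contains $\sigma$.
Deleting a free pair is an \emph{elementary collapse}.
It leaves a subcomplex of the same homotopy type.
A complex is \emph{collapsible} if a sequence of elementary collapses reduces it to one vertex.

\subsection{Acyclic matchings}

\begin{definition}[Complete acyclic matching \cite{PGS}]
A \emph{matching of $1$-chains} is a set $\mc M$ of pairwise disjoint pairs $(e,f)$, where $e$ is an edge, $f$ is a face and $e\prec f$.
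Edges and faces that occur in $\mc M$ are \emph{matched}, and the others are \emph{critical}.
Draw an arrow from $(e,f)\in\mc M$ to a different pair $(e',f')\in\mc M$ whenever $e\prec f'$.
The matching is \emph{acyclic} if these arrows form no directed cycle, and \emph{complete} if $|\mc M|=\rank\mat C$.
\end{definition}

In the terminology of \cite{PGS}, these are the matchings on the canonical basis.
A finite directed graph has no directed cycle exactly when each of its nonempty induced subgraphs has a sink.
So $\mc M$ is acyclic if and only if
\begin{itemize}
\item[$(\ast)$] every nonempty set $S$ of matched faces contains a face whose matched edge lies in no other face of $S$.
\end{itemize}

\section{Acyclic matchings and tree-cotree techniques}
\label{main}

\subsection{The Spanning Tree Technique}

The input of STT is a spanning tree $T$ of the graph of vertices and edges of $\mc K$.
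At the start the edges of $T$ are \emph{known}, with value $0$, and all other edges are \emph{unknown}.
A step chooses a face $f$ with exactly one unknown edge $e$ and computes $\bm h_e$ from row $f$ of \eqref{curl}.
The edge $e$ becomes known, and we say that the step \emph{uses} $(e,f)$.
A run continues while a step is possible.
It \emph{terminates} if all edges become known, and it \emph{stalls} otherwise.
We say that STT terminates for $T$ if some run does; we shall see that every run then does.

The computed values are always consistent.
Indeed, \eqref{curl} has a solution by (H1), and after subtracting a gradient this solution vanishes on $T$.
By induction, each step reproduces one of its entries.
A face whose edges are all known can therefore be discarded.
On a mesh of $\Omega$ every edge lies in a face, so termination is the same as exhausting the list of faces, which is how it is phrased in \cite{PGS}.

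\subsection{The collapsibility criterion}

\begin{lemma}
\label{free}
Let $\mc K$ satisfy \textup{(H1)} and \textup{(H2)}, and let $\mc M$ be an acyclic matching of $1$-chains on $\mc K$.
Every subcomplex $\mc L$ of $\mc K$ that contains a volume has a free pair $(f,c)$ in which $f$ is a critical face.
\end{lemma}

\begin{proof}
Over $\Z_2$, let $z$ be the boundary of the sum of all volumes of $\mc L$.
By (H2), $z$ is the sum of the faces lying in exactly one volume of $\mc L$, and each of these forms a free pair with that volume.
Since $\partial_3$ is injective, $z\neq0$.
If all faces of $z$ were matched, $(\ast)$ would give an edge lying in exactly one of them, contrary to $\partial_2z=0$.
\end{proof}

For triangulations of $\Omega$, the next statement is Theorems 6, 7 and 8 of \cite{PGS} taken together.

\begin{theorem}
\label{criterion}
Let $\mc K$ be a finite contractible regular cell complex of dimension at most $3$ in which each face lies in at most two volumes.
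The following are equivalent.
\begin{itemize}
\item[\textup{(a)}] $\mc K$ is collapsible.
\item[\textup{(b)}] STT terminates for some spanning tree of $\mc K$.
\item[\textup{(c)}] $\mc K$ has a complete acyclic matching of $1$-chains.
\end{itemize}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b).
Read backwards, a collapse builds $\mc K$ from one vertex by adding pairs, with a subcomplex at every stage.
An edge added together with a vertex joins it to an older vertex, so these edges form a spanning tree $T$.
Every other edge is added together with a face whose remaining edges are older.
Hence, at any moment of any run with input $T$, the oldest unknown edge is the only unknown edge of some face.
No run stalls.

(b)$\Rightarrow$(c).
Let $(e_1,f_1),\dots,(e_n,f_n)$ be the pairs used by a terminating run, in order.
Each edge outside the tree occurs once, so $n=\rank\mat C$ by \eqref{rank}.
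After step $i$ all edges of $f_i$ are known, so $e_j\not\prec f_i$ for $j>i$.
Thus the faces $f_i$ are distinct, and the last face of any nonempty set of them verifies $(\ast)$.

(c)$\Rightarrow$(a).
Let $\mc M$ be complete and acyclic.
By \eqref{rank} there are exactly $\cc$ critical faces.
Starting from $\mc K$, perform $\cc$ successive collapses given by Lemma~\ref{free}.
They delete all volumes, all critical faces and nothing else.
Now, as long as faces remain, $(\ast)$ applied to the set of these faces gives a pair of $\mc M$ that is free, and we delete it.
We are left with a contractible graph, that is, a tree, which collapses to a vertex leaf by leaf.
\end{proof}

The proof also gives the correspondence between individual matchings and trees found in \cite{PGS}.
The tree left in (c)$\Rightarrow$(a) consists of the critical edges of $\mc M$, and it is the tree that (a)$\Rightarrow$(b) extracts from the resulting collapse.
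So the critical edges of any complete acyclic matching form a spanning tree for which every run terminates.
If $\mc M$ comes from a terminating run with input $T$, this tree is $T$ itself.
Termination therefore depends only on $T$, and not on the choices made during a run.

\subsection{The case where a face lies in three volumes}

Condition (H2) was used only in Lemma~\ref{free}.
The theorem fails if ``two'' is replaced by ``three''.

\begin{example}[Suspended dunce hat]
Let $\Delta$ be a triangulation of the dunce hat \cite{Zeeman}.
It is a contractible pure $2$-complex in which each edge lies in two or three triangles.
Let $\mc K$ be its suspension, with apexes $p$ and $q$.
Then $\mc K$ is contractible, its maximal cells are volumes, and each face lies in two or three volumes.
So $\mc K$ has no free pair, and (a) fails.

Let $T$ consist of the edges $pv$ for all vertices $v$ of $\Delta$, together with one edge $qv_0$.
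STT determines every edge $vw$ of $\Delta$ from the face $pvw$.
Since $\Delta$ is connected, it then determines all edges at $q$ from the faces $qvw$.
Thus (b) holds, and so does (c), because (b)$\Rightarrow$(c) does not use (H2).
\end{example}

\section{Conclusions}

The collapsibility criterion of \cite{PGS} follows from the rank formula \eqref{rank} and two uses of acyclicity.
Applied to the boundary of the remaining volumes, acyclicity gives a free critical face.
Applied to the remaining faces once the volumes are gone, it gives a free matched edge.
Neither use depends on the shape of the cells, so the criterion holds for polyhedral meshes of a ball as well as for triangulations.
The argument does not address the running time of the recursive algorithm of \cite{PGS}, or the difficulty of deciding whether a given mesh is collapsible.

\begin{thebibliography}{99}

\bibitem{PGS}
S.~Pitassi, R.~Ghiloni, R.~Specogna, Inverting the discrete curl operator: a novel graph algorithm to find a vector potential of a given vector field, arXiv:2111.04431 (2021).

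\bibitem{Webb}
J.~P.~Webb, B.~Forghani, A single scalar potential method for 3D magnetostatics using edge elements, IEEE Trans. Magn. 25 (1989) 4126--4128.

\bibitem{LeMenach}
Y.~Le~M\'enach, S.~Cl\'enet, F.~Piriou, Determination and utilization of the source field in 3D magnetostatic problems, IEEE Trans. Magn. 34 (1998) 2509--2512.

\bibitem{DS}
P.~D{\l}otko, R.~Specogna, Critical analysis of the spanning tree techniques, SIAM J. Numer. Anal. 48 (2010) 1601--1624.

\bibitem{BL}
B.~Benedetti, F.~H.~Lutz, Knots in collapsible and non-collapsible balls, arXiv:1303.2070 (2013).

\bibitem{Kozlov}
D.~Kozlov, Combinatorial Algebraic Topology, Springer, 2008.

\bibitem{JP}
M.~Joswig, M.~E.~Pfetsch, Computing optimal Morse matchings, arXiv:math/0408331 (2004).

\bibitem{BLPS}
B.~A.~Burton, T.~Lewiner, J.~Paix\~ao, J.~Spreer, Parameterized complexity of discrete Morse theory, arXiv:1303.7037 (2013).

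\bibitem{BZ}
B.~Benedetti, G.~M.~Ziegler, On locally constructible spheres and balls, Acta Math. 206 (2011) 205--243.

\bibitem{TT}
M.~Tancer, M.~Tyomkyn, A note on the computational complexity of weak saturation, arXiv:2501.12096 (2025).

\bibitem{CX}
Y.~Chen, T.~Xie, The complexity of weak saturation for complete graphs and balanced complete bipartite graphs, arXiv:2607.04185 (2026).

\bibitem{BM}
B.~Benedetti, G.~Menara, Constructible unshellable spheres, arXiv:2611.39748 (2026).

\bibitem{Massey}
W.~S.~Massey, A Basic Course in Algebraic Topology, Springer, 1991.

\bibitem{Whitehead}
J.~H.~C.~Whitehead, Simplicial spaces, nuclei and $m$-groups, Proc. London Math. Soc. 45 (1939) 243--327.

\bibitem{Forman}
R.~Forman, Morse theory for cell complexes, Adv. Math. 134 (1998) 90--145.

\bibitem{Zeeman}
E.~C.~Zeeman, On the dunce hat, Topology 2 (1963) 341--358.

\end{thebibliography}

\end{document}
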